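\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,amsfonts}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}}
\newcommand{\F}{{\cal F}}
\newcommand{\G}{{\cal G}}
\newcommand{\D}{{\cal D}}

\begin{document}
\centerline{\bf Burkholder--Davis--Gundy Inequalities for}
\centerline{\bf Gaussian Processes and Hermite Processes}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\head{Abstract:} We determine which continuous centered Gaussian processes satisfy the Burkholder--Davis--Gundy inequalities. Let $X_t^*=\sup_{s\le t}|X_s|$ and $m(t)=EX_t^*$. The moments of $X_\tau^*$ and $m(\tau)$ are comparable, uniformly over stopping times $\tau$, if and only if an explicit series formed from the best predictors of $X_t$ is $O(m(t))$. In particular, the upper inequality for one moment implies both inequalities for every moderate function. We also prove the two-sided inequalities for Hermite processes of every order, and find the exact asymptotics of the best upper constant. As an application we obtain two-sided maximal inequalities for linear stochastic differential equations driven by a Hermite process.

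\head{Keywords:} Maximal inequality, Stopping time, Gaussian process, Hermite process, Linear multiplier.

\head{Mathematics Subject Classification 2020:} Primary 60G15, 60G40; Secondary 60E15, 60G18.

\section{Introduction}

For a Brownian motion $B$, the Burkholder--Davis--Gundy (BDG) inequalities state that $E(B_\tau^*)^p$ and $E\tau^{p/2}$ are comparable, uniformly over stopping times $\tau$ (Burkholder and Gundy (1970), Burkholder (1973)). They are the standard means of controlling the noise in a stochastic differential equation up to a random horizon. Much less is known for the noises used in models with long memory, which are neither martingales nor Markov processes.

Our starting point is Prakasa Rao (2026), who studies kernel estimation of the multiplier $\theta(\cdot)$ in the equation $dX_t=\theta(t)X_tdt+\epsilon\,dZ_t$, where $Z$ is a Hermite process with self-similarity parameter $H$. His error bounds involve the running maximum of $Z$. He remarks on the absence of maximal inequalities for Hermite processes, and uses the scaling identity $E(Z_T^*)^p=T^{pH}E(Z_1^*)^p$ for a non-random $T$. Scaling gives no information when $T$ is replaced by a stopping time.

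The closest earlier results concern fractional Brownian motion (fBm). Novikov and Valkeila (1999) proved both BDG inequalities for $H>\frac12$ and the lower one for $H<\frac12$. Yaskov (2019) obtained the upper one for $H<\frac12$. See Prakasa Rao (2014) for a survey. In other directions, Klass (1988, 1990) treated randomly stopped sums of independent vectors, Bass (1987) treated subadditive functionals of Brownian motion, and Graversen and Peskir (2000) treated the Ornstein--Uhlenbeck process. The recent inequalities of Milesis and Zheng (2026) for functions of Gaussian sequences concern non-random horizons. We know of no earlier criterion for a general Gaussian process, and of no BDG inequality for a non-Gaussian Hermite process.

We settle both questions. Theorem 4.1 gives a necessary and sufficient condition for an arbitrary continuous centered Gaussian process, with no assumption of self-similarity, stationarity or integral representation. Theorem 4.2 gives a sufficient condition in every Wiener chaos, and Theorem 4.3 applies it to all Hermite processes. Theorem 4.4 identifies the best upper constant as $p\to\infty$. Section 6 returns to the equation with a linear multiplier.

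The idea is as follows. A stopping time can select rare events, by stopping as soon as they fail. While $m$ grows by a factor $e^n$, the weight $m(\tau)^p$ can compensate for an event of conditional probability about $e^{-pn}$. Such an event shifts the noise of that period by about $\sqrt{pn}$ standard deviations. For a Gaussian process, the BDG inequalities hold exactly when these shifts, made on all time scales together, move $X_t$ by $O(m(t))$.

\section{Hermite Processes}

Let $\G$ be a separable closed space of centered jointly Gaussian random variables, and let $\{\G_t,t\ge0\}$ be an increasing family of closed subspaces. Let $\F_t$ and $\F^t$ be the completed $\sigma$-fields generated by $\G_t$ and $\G\ominus\G_t$ respectively. They are independent. We call $\{\F_t\}$ a {\it Gaussian filtration}. The natural filtration of a continuous centered Gaussian process is an example. We write ${\cal H}_q$ for the $q$-th Wiener chaos over $\G$, and $\|\cdot\|_r$ for the norm of $L^r(\Omega)$. The letters $c,C$ denote positive constants which may change from line to line.

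We use three known facts. Let $F$ be a random vector, or a continuous process on a compact interval, with coordinates in ${\cal H}_0\oplus\dots\oplus{\cal H}_q$. Let $F^*$ be its supremum norm and $F_q$ its component of order $q$. Then $EF^*<\infty$, and
\[
\|F_q^*\|_r\le C_q\,r^{q/2}EF_q^*,\qquad r\ge2, \tag{2.1}
\]
\[
P(F^*<\delta\,EF_q^*)\le C_q\,\delta^{1/q},\qquad \delta>0. \tag{2.2}
\]
Inequality (2.1) is vector-valued hypercontractivity (de la Pe\~na and Gin\'e (1999), Section 3.2). With $EF^*$ in place of $EF_q^*$, inequality (2.2) is Theorem 8 of Carbery and Wright (2001) for polynomials with values in a Banach space; it extends to infinitely many variables by approximation. Moreover $EF_q^*\le C_qEF^*$, since $F_q$ is a fixed linear combination of $q+1$ values of the Ornstein--Uhlenbeck semigroup applied to $F$.

The third fact is Kolmogorov's bound. If $H>\frac12$ and a continuous process $V$ satisfies $\|V_v-V_u\|_2\le\sigma|v-u|^H$ on $[a,a+\ell]$, then
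\[
\Big\|\sup_{a\le u\le a+\ell}|V_u-V_a|\Big\|_2\le C_H\,\sigma\ell^H. \tag{2.3}
\]

For a continuous process $X$ in ${\cal H}_q$, put $X_u^{(s)}=E[X_u|\F^s]$. This is the part of $X$ built only from the noise after time $s$. It lies in ${\cal H}_q$ and has a continuous version, obtained by taking the conditional expectation in the space of continuous functions.

\head{Definition 2.1:} Let $q\ge1$, $H\in(\frac12,1)$ and $D=2(1-H)/q$. With $\beta$ denoting the beta function, put
\[
\kappa_u(y)=\beta\big(\tfrac{1-D}2,D\big)^{-1/2}(u/y)^{(1-D)/2}(u-y)^{-(1+D)/2},\qquad 0<y<u,
\]
and $\kappa_u(y)=0$ otherwise. Let $I_q$ be the multiple Wiener integral with respect to a Brownian motion $W$ on $[0,\infty)$. The {\it Hermite process} $Z=Z^{q,H}$ is the continuous version of
\[
Z_t=I_q(f_t),\qquad f_t=\Big(\frac{H(2H-1)}{q!}\Big)^{1/2}\int_0^t\kappa_u^{\otimes q}\,du. \tag{2.4}
\]

We have $\langle\kappa_u,\kappa_v\rangle=|u-v|^{-D}$ (Nualart (2006), Section 5.1.3). The process (2.4) has the same law as the one given by the usual moving average formula (Pipiras and Taqqu (2010)). It is fBm for $q=1$ and the Rosenblatt process for $q=2$. It satisfies $\|Z_v-Z_u\|_2=|v-u|^H$. Replacing $W$ by $W^t_y=t^{-1/2}W_{ty}$ turns $Z_u$ into $t^{-H}Z_{tu}$. Whenever $Z$ is discussed, $\{\F_t\}$ is the filtration of $W$.

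\head{Lemma 2.1.} Let $s>0$ and $V=Z-Z^{(s)}$. Then $\|V_v-V_u\|_2\le|v-u|^H$ for all $u,v$, and
\[
\|V_v-V_u\|_2^2\le C(s/u^2)^D(v-u)^{2H+D},\qquad 2s\le u\le v, \tag{2.5}
\]
\[
EV_t^*\le Ct^H(s/t)^{\min(H,D)/4},\qquad t\ge s. \tag{2.6}
\]

\head{Proof:} The process $Z^{(s)}$ is given by (2.4) with $\kappa_u1_{(s,\infty)}$ in place of $\kappa_u$. Put $R(x,x')=\int_0^s\kappa_x(y)\kappa_{x'}(y)dy$, which lies between $0$ and $|x-x'|^{-D}$. By orthogonality,
\[
\|V_v-V_u\|_2^2=H(2H-1)\int_u^v\!\!\int_u^v\Big[|x-x'|^{-qD}-\big(|x-x'|^{-D}-R(x,x')\big)^q\Big]dx\,dx'.
\]
The first assertion follows. The integrand is at most $q|x-x'|^{-(q-1)D}R(x,x')$. If $x\ge2s$ and $y\le s$, then $\kappa_x(y)\le Cx^{-D}y^{-(1-D)/2}$. Hence $R\le C(s/u^2)^D$ on $[u,v]^2$, and (2.5) follows.

For (2.6) we may take $t=1$ by scaling. We may also assume $s\le e^{-1}$, by (2.3). Then $a=s^{1/4}\ge2s$. Applying (2.3) on $[0,a]$ and, with (2.5), on $[a,1]$ gives $EV_1^*\le C(s^{H/4}+s^{D/4})$. \hfill$\Box$

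\section{Preliminaries}

From now until the end of Section 5, $X$ is a continuous process in ${\cal H}_q$, adapted to a Gaussian filtration, with $X_0=0$. The function $m(t)=EX_t^*$ is finite, continuous and nondecreasing. We consider only times $t$ with $m(t)>0$, and put
\[
t[r]=\inf\{s:m(s)\ge e^{-r}m(t)\},\qquad r>0.
\]
A {\it stopping time} is a $[0,\infty]$-valued variable $\tau$ with $\{\tau<t\}\in\F_t$ for all $t$. A function $\Phi$ is {\it moderate} if it is continuous and nondecreasing, $\Phi(0)=0$, and $\Phi(ex)\le e^a\Phi(x)$ for some exponent $a$ and all $x\geq0$. All positive powers are moderate.

We say that $X$ {\it satisfies the BDG inequalities} if, for every moderate $\Phi$ and every stopping time $\tau$,
\[
c\,E\Phi(m(\tau))\le E\Phi(X_\tau^*)\le C\,E\Phi(m(\tau)), \tag{3.1}
\]
where $c,C$ do not depend on $\tau$ and depend on $\Phi$ only through its exponent. The choice of $m$ is forced. Indeed, if $E(X_\tau^*)^p$ is comparable to $E\psi(\tau)^p$ for a non-random function $\psi$, then constant times and (2.1) show that $\psi$ is comparable to $m$.

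Fix $p\ge2$ and put $\lambda=p+1$. For a stopping time $\tau$ define
\[
\Omega_t=\{\tau\ge t[1]\},\qquad b(t)=\sup_{n=1,2,\dots}e^{-\lambda n}P(\tau\ge t[n]).
\]
Since $\Omega_t\subset\{\tau\ge t[n]\}\in\F_{t[n]}$, every random variable $G\ge0$ and every constant $\gamma$ satisfy
\[
E[G|\F_{t[n]}]\le\gamma\quad\Longrightarrow\quad E[G1_{\Omega_t}]\le\gamma e^{\lambda n}b(t). \tag{3.2}
\]

\head{Lemma 3.1.} Suppose that for every $p\ge2$ there are $C_1,\delta>0$ such that, for all $t$ and $\tau$,
\[
\|X_t^*1_{\Omega_t}\|_p\le C_1m(t)b(t)^{1/p}, \tag{3.3}
\]
\[
P(X_t^*<\delta m(t),\ \Omega_t)\le b(t)/2. \tag{3.4}
\]
Then $X$ satisfies the BDG inequalities, and $\|X_\tau^*\|_p\le2C_1\|m(\tau)\|_p$.

\head{Proof:} By monotone convergence and normalization, assume that $\tau\le T$ and $m(T)=1$. Put $t_0=T$ and $t_k=T[k]$, so that $t_k[n]=t_{k+n}$. For $k\ge1$ let $P_k=P(\tau\ge t_k)=P(m(\tau)\ge e^{-k})$, and put $\Sigma=\sum_{k\ge1}e^{-pk}P_k$. Then $e^{-p}Em(\tau)^p\le\Sigma\le2Em(\tau)^p$, and
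\[
\sum_{k\ge0}e^{-pk}b(t_k)\le\sum_{n\ge1}e^{-n}\sum_{k\ge0}e^{-p(k+n)}P_{k+n}\le\Sigma.
\]
Since $X_\tau^*=0$ a.s. on $\{m(\tau)=0\}$, inequality (3.3) gives
\[
E(X_\tau^*)^p\le\sum_{k\ge0}E[(X_{t_k}^*)^p1_{\{\tau\ge t_{k+1}\}}]\le C_1^p\Sigma.
\]
Inequality (3.4) gives $P_k\le b(t_k)/2+P(X_\tau^*\ge\delta e^{-k})$. Summing with weights $e^{-pk}$, we get $\Sigma\le\Sigma/2+2\delta^{-p}E(X_\tau^*)^p$. This proves (3.1) for $\Phi(x)=x^p$.

We pass to general $\Phi$ by the domination argument of Lenglart (1977). Let $(U,V)$ be either $(X^*,m)$ or $(m,X^*)$, and take $p\geq2$ larger than the exponent of $\Phi$. Stopping when $V$ reaches $x$ gives
\[
P(U_\tau>x)\le P(V_\tau\ge x)+Cx^{-p}E(V_\tau\wedge x)^p\le(1+C)E\min(1,V_\tau/x)^p.
\]
Integrate against $d\Phi(x)$ and use
\[
\int_0^\infty\min(1,y/x)^pd\Phi(x)\le\Phi(y)+\sum_{n\ge0}e^{-pn}\Phi(e^{n+1}y)\le C\Phi(y).
\]
This completes the proof. \hfill$\Box$

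\head{Lemma 3.2.} If $V\ge0$ is independent of $\F_{t[n]}$, then $\|V1_{\Omega_t}\|_p\le e^3\|V\|_{pn}\,b(t)^{1/p}$.

\head{Proof:} By H\"older's inequality, (3.2) and $P(\Omega_t)\le e^\lambda b(t)$,
\[
E[V^p1_{\Omega_t}]\le E[V^{pn}1_{\Omega_t}]^{1/n}P(\Omega_t)^{1-1/n}\le e^{2\lambda}\|V\|_{pn}^p\,b(t).
\]
Finally $2\lambda\le3p$. \hfill$\Box$

\medskip
The next lemma is a concentration inequality with one error variable for each scale. Its point is that the variable of scale $j$ does not depend on the scales above $j$. The proof uses nested partitions, as in Talagrand's generic chaining.

\head{Lemma 3.3.} Let $I$ be a finite set of integers not less than $j_0\ge1$, and let $g_j$, $j\in I$, be independent standard Gaussian vectors. For a finite set $S$, let
\[
F=\max_{s\in S}\Big(a_s+\sum_{j\in I}\langle v_{s,j},g_j\rangle\Big),\qquad\mbox{where}\quad\max_{s\in S}\sum_{j\in I}2^{j/2}|v_{s,j}|\le K.
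\]
There are Borel functions $\zeta_j\ge0$ of $(a_s)$ and $(g_i)_{i\le j}$ such that, for all values of the variables,
\[
|F-EF|\le K\Big(C_02^{-j_0/4}+2\max_{j\in I}2^{-j/2}\zeta_j\Big), \tag{3.5}
\]
\[
P(\zeta_j>x\,|\,g_i,\ i\ne j)\le2^{1+j^2}e^{-x^2/2},\qquad x>0. \tag{3.6}
\]
Here $C_0$ is an absolute constant.

\head{Proof:} Assume $K=1$. Let $\beta_j(s)$ be the least positive multiple of $2^{-j}$ which is at least $2^{j/2}|v_{s,j}|$. It takes at most $2^j$ values, and $\sum_j\beta_j(s)\le2$. Let ${\cal P}_j$ be the partition of $S$ according to the values of $\beta_i$, $i\le j$. It has at most $2^{j^2}$ cells. For $R\subset S$ let $F_R$ be the maximum over $R$. Let $E_j$ denote integration over the variables $g_i$, $i>j$. Define
\[
\zeta_j=\max_{R\in{\cal P}_j}\frac{|E_jF_R-E_{j-1}F_R|}{2^{-j/2}\beta_j(R)}.
\]
The denominator is a Lipschitz constant for $E_jF_R$ as a function of $g_j$. Gaussian concentration therefore gives (3.6).

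Let $R'$ be a cell of the partition preceding ${\cal P}_j$, with $R'=S$ if $j=\min I$. It splits into at most $2^j$ cells $R\in{\cal P}_j$. Each $F_R$ is $2^{-j/2}$-Lipschitz in $(g_i)_{i\ge j}$. The usual bound for the expected maximum of subgaussian variables gives
\[
0\le E_{j-1}F_{R'}-\max_RE_{j-1}F_R\le2^{-j/2}\sqrt{2j\log2}. \tag{3.7}
\]
Fix the values of all the variables. Along any nested chain of cells $R_j\in{\cal P}_j$,
\[
\sum_{j\in I}|E_jF_{R_j}-E_{j-1}F_{R_j}|\le2\max_j2^{-j/2}\zeta_j.
\]
To bound $F-EF$ from above, take the cells containing a maximizer $s$, and telescope using the left side of (3.7). To bound it from below, choose at each step a subcell attaining the maximum in (3.7), and use the right side. In this case $F\geq F_R$ for the last cell $R$, and the errors in (3.7) add up to at most $C_02^{-j_0/4}$. \hfill$\Box$

\section{Main Results}

For a Gaussian process we consider the following condition.

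\medskip\noindent$(A_1)$ There is a constant $K_0$ such that, whenever $m(t)>0$,
\[
\sum_{n=1}^\infty\frac{\|E[X_t|\F_{t[n]}]\|_2}{\sqrt n}\le K_0\,m(t).
\]

\head{Theorem 4.1:} Let $X$ be a continuous centered Gaussian process with $X_0=0$. Let $\{\F_t\}$ be its natural filtration, or any Gaussian filtration with $X_t\in\G_t$ for all $t$. The following are equivalent.

(a) For some $p>0$ and $C<\infty$, we have $E|X_\tau|^p\le C\,Em(\tau)^p$ for all bounded stopping times $\tau$.

(b) The process $X$ satisfies the two-sided BDG inequalities (3.1).

(c) The condition $(A_1)$ holds.

\noindent The constants in (3.1) then depend only on $K_0$ and the exponent of $\Phi$.

\medskip
The series in $(A_1)$ resembles the mixingale conditions which go back to McLeish (1975). Here the lag is measured by $\log m$, and the condition is also necessary. For a process with independent increments the numerators are $O(e^{-n}m(t))$, so $(A_1)$ always holds. For an $H$-self-similar process, $m(t)=m(1)t^H$ and $t[n]=te^{-n/H}$. This gives the following corollary.

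\head{Corollary 4.1:} Let $X\ne0$ be a continuous centered Gaussian process which is self-similar with index $H>0$, with its natural filtration. Then $E\Phi(X_\tau^*)$ is comparable to $E\Phi(\tau^H)$, uniformly in $\tau$, for every moderate $\Phi$ if and only if
\[
\int_0^1\frac{\|E[X_1|\F_s]\|_2}{s\sqrt{\log(1/s)}}\,ds<\infty.
\]

If $X_t=t^{H-1/2}\int_0^tk(y/t)dW_y$, the numerator is at most $(\int_0^sk^2)^{1/2}$. For fBm, $k(y)=O(y^{-|H-1/2|})$ as $y\to0$. Thus the corollary contains the inequalities of Novikov and Valkeila and of Yaskov.

\head{Remark 4.1:} The inequalities can fail for simple Wiener integrals. Let $B^H$ be an fBm with $H>\frac12$ and let $X_t=\int_0^te^udB_u^H$, which generates the same filtration. By (2.3) on unit intervals and a variance bound, $m(t)$ is comparable to $e^t$ for $t\ge1$. So $t[n]\ge t-2n$ for $n_0\le n\le t/3$, where $n_0$ is fixed. The variable $n^{-H}(B^H_{t-2n}-B^H_{t-3n})$ has variance one, and its covariance with $X_t$ is at least $ce^tn^{H-1}$. The series in $(A_1)$ is therefore at least $ct^{H-1/2}m(t)$ for large $t$. Hence (a) fails for every $p>0$, although it holds for the same integral when $H=\frac12$.

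\medskip
For a process in a chaos of any order, put
\[
\alpha(n)=\sup_t\frac{E(X-X^{(t[n])})_t^*}{m(t)}
\]
and consider the condition

\medskip\noindent$(A_2)$ \ $\sum_{j\ge0}2^{jq/2}\alpha(2^j)<\infty$.

\head{Theorem 4.2:} Let $X$ be a continuous adapted process in ${\cal H}_q$, with $X_0=0$, which satisfies $(A_2)$. Then $X$ satisfies the BDG inequalities. Moreover $\|X_\tau^*\|_p\le Cp^{q/2}\|m(\tau)\|_p$, with $C$ independent of $p\ge2$ and $\tau$.

\medskip
We do not claim that $(A_2)$ is necessary.

\head{Theorem 4.3:} Let $Z$ be the Hermite process of order $q\ge1$ with $H\in(\frac12,1)$. For every moderate $\Phi$ and every stopping time $\tau$,
\[
c\,E\Phi(\tau^H)\le E\Phi(Z_\tau^*)\le C\,E\Phi(\tau^H),
\]
where $c,C$ depend only on $q$, $H$ and the exponent of $\Phi$.

\medskip
The filtration of $W$ contains the natural filtration of $Z$. Hence the theorem applies to the natural filtration of any continuous Hermite process, however it is constructed.

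Let $C_p^{\rm opt}$ be the least constant such that $\|Z_\tau^*\|_p\le C_p^{\rm opt}\|\tau^H\|_p$ for all stopping times of $W$. For $h\in L^2(0,1)$ put
\[
Q(h)=\sup_{0<s\le1}s^H\exp\Big(\frac12\int_s^1h^2(y)dy\Big).
\]

\head{Theorem 4.4:} For every $q\ge1$ and $H\in(\frac12,1)$,
\[
\lim_{p\to\infty}\frac{C_p^{\rm opt}}{p^{q/2}}=\Lambda:=\sup_{0\le h\in L^2(0,1)}\frac{\langle f_1,h^{\otimes q}\rangle}{Q(h)},\qquad\mbox{and}\quad0<\Lambda<\infty.
\]

\head{Remark 4.2:} For Brownian motion ($q=1$, $H=\frac12$, $f_1=1$), the supremum equals $2$. Indeed, if $Q(h)=e^a$, then $a\geq0$ and $\int_0^1h^2(y)\sqrt y\,dy\le2a+2$. So $\int_0^1h\le2\sqrt{1+a}\le2e^a$. Truncations of $y^{-1/2}$ approach this bound. The value agrees with the best constant of Davis (1976) for $\|B_\tau\|_p$, which is asymptotic to $2\sqrt p$.

\section{Proofs of Theorems}

\head{Proof of Theorem 4.1:} Clearly (b) implies (a). The numerators in $(A_1)$ decrease with $n$, so $(A_1)$ is equivalent, up to an absolute factor in the constant, to
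\[
\sum_{j\ge0}2^{j/2}\|E[X_t|\F_{t[2^j]}]\|_2\le K_1m(t)\quad\mbox{for all }t. \tag{5.1}
\]

\noindent{\it Step 1: (a) implies (c).} Fix $t$ and $J$. Put $s_j=t[2^j]$ and $\xi_j=E[X_t|\F_{s_j}]$. Let $d_j=\xi_j-\xi_{j+1}$ for $0\le j<J$, and $d_J=\xi_J$. These are independent centered Gaussian variables, and $d_j$ is $\F_{s_j}$-measurable. Put $\sigma_j=\|d_j\|_2$, $x_j=\frac12\sqrt{p2^j}$ and $B_j=\{d_j\ge x_j\sigma_j\}$. Then $P(B_j)\ge c_0e^{-x_j^2}$ with an absolute constant $c_0>0$.

Inspect the events $B_J,\dots,B_0$ at the times $s_J<\dots<s_0$, and let $\tau$ be the time of the first failure. On $B=\bigcap_jB_j$ put $\tau=t$. Then
\[
P(\tau=s_j)\le\frac{P(B)}{\prod_{i\le j}P(B_i)}\le P(B)\,c_0^{-j-1}e^{p2^j/2}.
\]
Since $m(s_j)^p=e^{-p2^j}m(t)^p$, we get $Em(\tau)^p\le C_pP(B)m(t)^p$. On the other hand, $X_t-\xi_0$ is symmetric and independent of the $d_j$. Hence
\[
E|X_\tau|^p\ge\tfrac12P(B)\Big(\sum_{j\le J}x_j\sigma_j\Big)^p.
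\]
So (a) gives $\sum_{j\le J}2^{j/2}\sigma_j\le Cm(t)$, uniformly in $t$ and $J$. As $\|\xi_j\|_2\le\sum_{i=j}^J\sigma_i$, inequality (5.1) follows.

\medskip\noindent{\it Step 2: Decomposition into blocks.} Now assume (5.1). We verify the hypotheses of Lemma 3.1. Fix $p\ge2$, $\tau$ and $t$, normalize $m(t)=1$, and write $b=b(t)$. All constants in Steps 2--4 depend only on $p$ and $K_1$.

Let $u\le t$ with $m(u)=e^{-r}$. If $2^j\ge2r+2$, then $t[2^j]\le u[2^{j-1}]$. For the remaining $j$, use $\|X_u\|_2\le2e^{-r}$. Applying (5.1) at $u$, we obtain
\[
\sum_{j\ge0}2^{j/2}\|E[X_u|\F_{t[2^j]}]\|_2\le C(K_1+\sqrt{1+r})e^{-r}\le C.
\]
Let $X_{u,1}$ be the projection of $X_u$ on $\G_t\ominus\G_{t[2]}$. For $j\ge2$, let $X_{u,j}$ be its projection on $\G_{t[2^{j-1}]}\ominus\G_{t[2^j]}$. It follows that $X_u=\sum_{j\ge1}X_{u,j}$ and $\sum_j2^{j/2}\|X_{u,j}\|_2\le K$ for all $u\le t$, with a constant $K$.

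The variable $X_t^*$ is a limit, almost surely and in $L^1$, of maxima of $|\sum_{j\le J}X_{u,j}|$ over finite sets of times $u$. By Fatou's lemma it suffices to prove (3.3) and (3.4), with uniform constants, for these maxima. Each of them has the form
\[
N(w)=\max_{s\in S}\sum_{j=1}^J\langle v_{s,j},w_j\rangle,\qquad\max_{s\in S}\sum_j2^{j/2}|v_{s,j}|\le K.
\]
Here $N$ is a seminorm, and the {\it blocks} $w_j$ are independent standard Gaussian vectors with coordinates in the above subspaces. Jensen's inequality gives $EN(w)\le1$, and we may assume $EN(w)\ge\frac12$.

The blocks of index at most $j$ are independent of $\F_{t[2^j]}$, and the others are measurable with respect to it. By (3.2), an event $G$ determined by the blocks satisfies
\[
P(G\,|\,\mbox{blocks of index}>j)\le\gamma\quad\Longrightarrow\quad P(G\cap\Omega_t)\le\gamma e^{\lambda2^j}b. \tag{5.2}
\]

\medskip\noindent{\it Step 3: Proof of (3.3).} Apply Lemma 3.3 with $j_0=1$, and apply (5.2) to the events $\{\zeta_j>x2^{j/2}\}$. For $x\ge x_0(\lambda)$,
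\[
P\big(N(w)>1+K(C_0+2x),\ \Omega_t\big)\le b\sum_{j\ge1}2^{1+j^2}e^{(\lambda-x^2/2)2^j}\le be^{-x^2/4}. \tag{5.3}
\]
Together with $P(\Omega_t)\le e^\lambda b$, this gives (3.3).

\medskip\noindent{\it Step 4: Proof of (3.4).} A single application of concentration does not suffice here, because $\lambda$ may be large. We split each block into $M$ independent parts of very different sizes. For $N(w)$ to be small, many parts of the same block will have to be atypical. For one block, the conclusion is akin to the small ball estimate of Lata{\l}a and Oleszkiewicz (2005).

Choose the constants in the following order. Take an integer $\nu$ so large that $\eta=1/(64\nu K)$ satisfies $\lambda2^{-\nu}\le\eta^2/16$. Take an even integer $M\ge16(\lambda+1)/\eta^2$, and put $\gamma_j=\exp(-\eta^22^j/8)$. Take $j_0\ge\nu$ so large that $2^{j+j^2}\gamma_j^2\le1$ for $j>j_0$, and
\[
KC_02^{-j_0/4}\le\frac1{32\nu},\qquad\sum_{j>j_0}\big(2^Me^{-2^j}+M\gamma_j^{1/2}\big)\le\frac14. \tag{5.4}
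\]
Take $x\ge x_0(\lambda)$ with $Me^{-x^2/4}\le\frac14$, and put $y=1+K(C_0+2x)$. Finally, let $c_1,\dots,c_M>0$ satisfy $\sum_\ell c_\ell^2=1$ and $c_{\ell+1}/c_\ell=1/(64\nu y)$.

For a set $I$ of indices, let $w_I$ be obtained from $w$ by setting the other blocks to zero, and put $\mu(I)=EN(w_I)$. Suppose first that $\mu(\{j\le j_0\})\ge\frac14$. Apply (2.2) conditionally on the blocks of index greater than $j_0$, and then apply (5.2). We get $P(N(w)<\delta,\Omega_t)\le C\delta e^{\lambda2^{j_0}}b$, which is at most $b/2$ for small $\delta$.

Otherwise, by subadditivity of $\mu$, there is a set $I\subset\{j_0+1,\dots,J\}$, contained in one residue class modulo $\nu$, with $\mu(I)\ge1/(4\nu)$. After adjoining independent Gaussian variables to each block in $I$, we can write
\[
w_I=\sum_{\ell=1}^Mc_\ell w^\ell,
\]
where $w^1,\dots,w^M$ are independent copies of $w_I$. For $j\in I$, block $j$ now means $(w_j^1,\dots,w_j^M)$. Implication (5.2) remains valid, and so does (5.3) with $w^\ell$ in place of $w$. Let $\D_j$ be generated by the blocks outside $I$ and the blocks of index greater than $j$. Note that $\D_{j-1}=\D_{j-\nu}$ for $j\in I$. Put
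\[
F^\ell=c_\ell^{-1}N\Big(w_{I^c}+\sum_{i\le\ell}c_iw^i\Big).
\]
For each non-random nonempty $I'\subset I$, apply Lemma 3.3 to $F^\ell$ as a function of $(w_j^\ell)_{j\in I'}$, holding the other variables fixed. Its mean is at least $\mu(I')$, because $N(a+g)+N(a-g)\ge2N(g)$. We obtain variables $\zeta_j^{\ell,I'}$ such that, everywhere,
\[
F^\ell\ge\mu(I')-\frac1{32\nu}-2K\max_{j\in I'}2^{-j/2}\zeta_j^{\ell,I'}. \tag{5.5}
\]
The variable $\zeta_j^{\ell,I'}$ does not involve $w^i$ for $i>\ell$. It satisfies (3.6) conditionally on all variables other than $w_j^\ell$.

We define random sets $I_\ell\subset I$ by deciding on the indices $j\in I$ in decreasing order. Suppose that $I_\ell\cap(j,\infty)$ has been defined and is $\D_j$-measurable. Let $B_j^\ell$ be the event that $\zeta_j^{\ell,I'}>\eta2^{j/2}$ for some $I'\subset I$ with
\[
j\in I',\qquad I'\cap(j,\infty)=I_\ell\cap(j,\infty).
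\]
There are at most $2^{j-1}$ such sets. So, given all variables other than $w_j^\ell$, the probability of $B_j^\ell$ is at most $2^{j+j^2}\gamma_j^4\le\gamma_j^2$. Put $\pi_j^\ell=P(B_j^\ell|\D_{j-1})$, and include $j$ in $I_\ell$ if and only if $\pi_j^\ell\le\gamma_j$. This decision is $\D_{j-1}$-measurable, so the recursion can continue.

We discard three kinds of events.

(i) Let $G_j$ be the event that $j\notin I_\ell$ for at least $M/2$ values of $\ell$. The variable $\pi_j^\ell$ is measurable with respect to $\D_j$ and $w_j^1,\dots,w_j^\ell$. Its conditional mean given $\D_j$ and $w_j^1,\dots,w_j^{\ell-1}$ is at most $\gamma_j^2$. By Markov's inequality, the corresponding conditional probability of $\{j\notin I_\ell\}$ is at most $\gamma_j$. Successive conditioning and a union bound give $P(G_j|\D_j)\le2^M\gamma_j^{M/2}$. By (5.2) and the choice of $M$,
\[
P(G_j\cap\Omega_t)\le2^Me^{-2^j}b.
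\]

(ii) Let $G_j'=\bigcup_\ell(B_j^\ell\cap\{j\in I_\ell\})$. By construction $P(G_j'|\D_{j-\nu})\le M\gamma_j$. By (5.2) at the index $j-\nu$ and the choice of $\nu$,
\[
P(G_j'\cap\Omega_t)\le M\gamma_je^{\lambda2^{j-\nu}}b\le M\gamma_j^{1/2}b.
\]

(iii) Let $G''=\{\max_\ell N(w^\ell)>y\}$. By (5.3), $P(G''\cap\Omega_t)\le b/4$.

By (5.4), the union of these events meets $\Omega_t$ in probability at most $b/2$. Consider an outcome outside the union. Every $j\in I$ then belongs to more than half of the sets $I_\ell$. The non-random function $(a_j)\mapsto EN((a_jw_j)_j)$ is a seminorm which is even in each coordinate. It is therefore nondecreasing in each $a_j\ge0$, and so
\[
\frac1M\sum_{\ell=1}^M\mu(I_\ell)\ge\frac12\mu(I)\ge\frac1{8\nu}.
\]
Pick $\ell$ with $\mu(I_\ell)\ge1/(8\nu)$. For $j\in I_\ell$ the event $B_j^\ell$ does not occur, and $I_\ell$ is one of the sets in its definition. Hence $\zeta_j^{\ell,I_\ell}\le\eta2^{j/2}$. Since (5.5) holds for all $I'$ simultaneously, it gives $F^\ell\ge1/(16\nu)$. Finally,
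\[
N(w)\ge c_\ell F^\ell-y\sum_{i>\ell}c_i\ge c_\ell\Big(\frac1{16\nu}-\frac1{32\nu}\Big)\ge\frac{c_M}{32\nu}.
\]
Thus (3.4) holds in this case with $\delta=c_M/(32\nu)$. Lemma 3.1 now gives (b). \hfill$\Box$

\head{Proof of Theorem 4.2:} Fix $t$ and put $Y_j=X^{(t[2^j])}$. Stars denote suprema over $[0,t]$. The variable $(Y_{j+1}-Y_j)^*$ is independent of $\F_{t[2^{j+1}]}$, and its mean is at most $(\alpha(2^j)+\alpha(2^{j+1}))m(t)$. Also $E(X-Y_j)^*\to0$. Minkowski's inequality, Lemma 3.2 and (2.1) give
\[
\|(X-Y_J)^*1_{\Omega_t}\|_p\le C_q\,p^{q/2}m(t)b(t)^{1/p}\sum_{j\ge J}2^{jq/2}\alpha(2^j). \tag{5.6}
\]
Similarly $\|Y_0^*1_{\Omega_t}\|_p\le C_qp^{q/2}m(t)b(t)^{1/p}$. So (3.3) holds with $C_1=Cp^{q/2}$.

Choose $n$ with $\alpha(n)\le\frac12$, and put $s=t[n]$. Conditionally on $\F_s$, the process $X$ lies in the sum of the chaoses of order at most $q$ over $\G\ominus\G_s$. Its component of order $q$ is $X^{(s)}$, and $E(X^{(s)})^*\ge m(t)/2$. By (2.2) and (3.2),
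\[
P(X^*<\delta m(t),\ \Omega_t)\le C_q(2\delta)^{1/q}e^{\lambda n}b(t).
\]
So (3.4) holds for small $\delta$, and Lemma 3.1 applies. \hfill$\Box$

\head{Proof of Theorem 4.3:} Here $m(t)=m(1)t^H$ and $t[n]=te^{-n/H}$. By (2.6), $\alpha(n)\le Ce^{-cn}$. Hence Theorem 4.2 applies. \hfill$\Box$

\head{Proof of Theorem 4.4:} Clearly $\Lambda>0$.

\medskip\noindent{\it Lower bound.} Replacing $h$ by $h1_{(a,1)}$ does not increase $Q(h)$, and the numerator converges as $a\to0$. So consider a nonzero $h\ge0$ supported in $[a,1]$, with $a>0$. Take a partition $a=s_0<\dots<s_d=1$ with $s_i/s_{i-1}=e^\eta$. Write $h=\sum_ih_ie_i$, where $h_i\ge0$ and $e_i$ is a unit vector supported in $[s_{i-1},s_i]$. Put $g_i=\int e_i\,dW$ and
\[
B_i=\{0\le g_i-\sqrt p\,h_i\le1\},\qquad B=\bigcap_iB_i.
\]
Then $P(B_i)=\exp(-ph_i^2/2+o(p))$. Let $\tau=s_i$ for the first $i$ such that $B_i$ fails, and $\tau=1$ on $B$. We have
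\[
E\tau^{pH}\le P(B)\sum_i\frac{s_i^{pH}}{\prod_{l\ge i}P(B_l)}\le P(B)\,e^{o(p)}\big(e^{\eta H}Q(h)\big)^p.
\]
The variable $E[Z_1|g_1,\dots,g_d]$ is a polynomial whose part of degree $q$ is $\langle f_1,(\sum_ig_ie_i)^{\otimes q}\rangle$. It equals $p^{q/2}(\langle f_1,h^{\otimes q}\rangle+o(1))$ uniformly on $B$. By Jensen's inequality,
\[
\|Z_\tau\|_p\ge P(B)^{1/p}p^{q/2}\big(\langle f_1,h^{\otimes q}\rangle+o(1)\big).
\]
Let $p\to\infty$ and then $\eta\to0$, and take the supremum over $h$. This gives $\liminf p^{-q/2}C_p^{\rm opt}\ge\Lambda$. In particular $\Lambda<\infty$, by Theorem 4.2.

\medskip\noindent{\it Upper bound.} Fix $\gamma\in(0,1)$. Choose $n=2^J$ so large that the sum in (5.6) is at most $\gamma$. Put $a=e^{-n/H}$ and $Y=Z^{(a)}$. Stars now denote suprema over $[0,1]$. Take a geometric partition of $[a,1]$ as above, and let $e_i$ be the normalized indicators of its intervals. Put $g_i=\int e_i\,dW$, $g=\sum_ig_ie_i$ and $\bar Y=E[Y|g_1,\dots,g_d]$. By martingale convergence in $C[0,1]$, we can choose the partition so that $\eta\le\gamma$ and $E(Y-\bar Y)^*\le\gamma n^{-q/2}$. These choices do not depend on $p$ or $\tau$.

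By scaling, assume $E\tau^{pH}=1$. For a functional $F$ of Brownian motion on $[0,1]$, define a seminorm by
\[
[F]_p^p=\int_0^\infty t^{pH-1}E\big[|F(W^t)|^p1_{\{\tau\ge e^{-\eta}t\}}\big]dt.
\]
Restricting the integral to $\tau\le t\le e^\eta\tau$ shows that $\eta^{1/p}\|Z_\tau^*\|_p\le[Z^*]_p$. Also
\[
\int_0^\infty t^{pH-1}P(\tau\ge st)dt=\frac{s^{-pH}}{pH}\le s^{-pH}, \tag{5.7}
\]
whence $\int_0^\infty t^{pH-1}b(t)dt\le1$. Since $\{\tau\ge e^{-\eta}t\}\subset\Omega_t$, inequality (5.6), Lemma 3.2 and (2.1) give
\[
[(Z-\bar Y)^*]_p\le C\gamma p^{q/2},\qquad[(1+|g|)^{q-1}]_p\le C_\gamma p^{(q-1)/2}. \tag{5.8}
\]
Here $|g|$ is the norm in $L^2(0,1)$, and $C$ does not depend on $\gamma$.

The part of degree $q$ of the polynomial $\bar Y_u$ is $\langle f_u,g^{\otimes q}\rangle$. As $0\le f_u\le f_1$ for $u\le1$, we have $|\langle f_u,h^{\otimes q}\rangle|\le\Lambda Q(h)$ for every $h\in L^2(0,1)$. With $p'=(1+\gamma)p$, it follows that
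\[
\bar Y^*\le\Lambda(p')^{q/2}Q(g/\sqrt{p'})+C_\gamma(1+|g|)^{q-1}. \tag{5.9}
\]
Moreover,
\[
Q(g/\sqrt{p'})^p\le\sum_{i=1}^ds_i^{pH}\exp\Big(\frac1{2(1+\gamma)}\sum_{l\ge i}g_l^2\Big).
\]
The $i$-th exponential has mean at most $(1+1/\gamma)^{d/2}$. Evaluated at $W^t$, it is independent of the event $\{\tau\ge s_{i-1}t\}$, which contains $\{\tau\ge e^{-\eta}t\}$. By (5.7),
\[
[Q(g/\sqrt{p'})]_p^p\le d\,(1+1/\gamma)^{d/2}e^{\eta pH}.
\]
Together with (5.8) and (5.9), this gives
\[
\limsup_{p\to\infty}p^{-q/2}C_p^{\rm opt}\le\Lambda(1+\gamma)^{q/2}e^{\gamma H}+C\gamma.
\]
Let $\gamma\to0$. \hfill$\Box$

\section{Equations with a Linear Multiplier}

Let $Z=Z^{q,H}$, let $\theta(\cdot)$ be a non-random measurable function, and consider
\[
dX_t=\theta(t)X_tdt+\epsilon\,dZ_t,\qquad X_0=x_0.
\]
The solution for $\epsilon=0$ is $x_t=x_0\exp(\int_0^t\theta(u)du)$. The next theorem gives the exact order of the largest deviation of $X$ from $x$ under any stopping rule. Part (ii) is the analogue, for Hermite noise, of the inequality of Graversen and Peskir (2000).

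\head{Theorem 6.1:} Suppose that one of the following holds:

(i) $|\theta|\le L$ on $[0,T]$, the stopping time $\tau$ is at most $T$, and $\psi(t)=t^H$;

(ii) $-L\le\theta\le-l<0$ on $[0,\infty)$, the stopping time $\tau$ is arbitrary, and $\psi(t)=\min\{t^H,(\log(e+t))^{q/2}\}$.

\noindent Then, for every moderate $\Phi$ and every $\epsilon>0$,
\[
c\,E\Phi(\epsilon\psi(\tau))\le E\Phi\Big(\sup_{t\le\tau}|X_t-x_t|\Big)\le C\,E\Phi(\epsilon\psi(\tau)).
\]
The constants depend only on $q,H,L$, on $T$ or $l$, and on the exponent of $\Phi$.

\head{Proof:} For a continuous function $z$ with $z_0=0$, let $\Gamma z$ be the solution of $y_t=z_t+\int_0^t\theta(u)y_udu$. Then $X-x=\epsilon U$, where $U=\Gamma Z$ is a continuous adapted process in ${\cal H}_q$. Since $\Phi(\epsilon\,\cdot)$ has the same exponent as $\Phi$, we may take $\epsilon=1$. The equation and Gronwall's lemma give
\[
(1+Lt)^{-1}z_t^*\le(\Gamma z)_t^*\le e^{Lt}z_t^*. \tag{6.1}
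\]
So case (i) follows from Theorem 4.3.

In case (ii) we show that $m(t)=EU_t^*$ is comparable to $\psi(t)$, and that $U$ satisfies $(A_2)$. Put $\omega_k(z)=\sup_{k\le u\le k+1}|z_u-z_k|$. Variation of constants gives
$|\Gamma z(u)|\le e^{-l(u-k)}|\Gamma z(k)|+2\omega_k(z)$ on $[k,k+1]$. Hence
\[
(\Gamma z)_n^*\le C\max_{k<n}\omega_k(z),\qquad n=1,2,\dots \tag{6.2}
\]
By (2.3) and (2.1), $\|\omega_k(Z)\|_r\le Cr^{q/2}$. Taking $r=2\log(e+n)$, we get
\[
E\max_{k<n}\omega_k(Z)\le C(\log(e+n))^{q/2}. \tag{6.3}
\]
With (6.1) for $t\le1$, this shows that $m\le C\psi$.

For the reverse inequality put $g_k=W_{k+1}-W_k$. Condition on the Gaussian variables orthogonal to $g_k$; they generate a $\sigma$-field containing $\F_k$. Then $Z_{k+1}-Z_k$ is a polynomial of degree $q$ in $g_k$. Its leading coefficient is
\[
\langle f_{k+1}-f_k,1_{(k,k+1)}^{\otimes q}\rangle\ge c_1>0,
\]
because $\kappa_u(y)\ge c(u-y)^{-(1+D)/2}$ for $0<y<u$. By factorization, the set where this polynomial has modulus at most $z$ has Lebesgue measure at most $2q(z/c_1)^{1/q}$. Its Gaussian measure is at most that of the centered interval of this length. With $z=c_1q^{-q}(\log n)^{q/2}$, successive conditioning gives
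\[
P\Big(\max_{k<n}|Z_{k+1}-Z_k|\le z\Big)\le P\big(|g_0|\le\sqrt{\log n}\big)^n\to0.
\]
Since $|Z_{k+1}-Z_k|\le(2+L)U_n^*$ for $k<n$, we get $m(t)\ge c\psi(t)$ for large $t$. For bounded $t$ the same bound follows from (6.1).

Now let $s=t[n]$, so that $\psi(s)\le Ce^{-n}\psi(t)$. Put $V=Z-Z^{(s)}$, so that $U-U^{(s)}=\Gamma V$. If $t\le1$, then (6.1) and (2.6) give $E(\Gamma V)_t^*\le Ce^{-cn}\psi(t)$.

Let $t>1$. For $k\ge2s$, inequalities (2.5), (2.3) and (2.1) give $\|\omega_k(V)\|_{4/D}\le C(s/k^2)^{D/2}$. Summing the $(4/D)$-th powers, we obtain
\[
E\sup_{k\ge2s}\omega_k(V)\le C\min(s,1)^{D/2}.
\]
If $s\le\frac12$, only $k=0$ remains, and it is covered by (2.6). If $s>\frac12$, the argument for (6.3) bounds the contribution of the indices $k<2s$ by $C\psi(s)$. By (6.2), for some $a\in(0,1)$,
\[
E(\Gamma V)_t^*\le C\big(\psi(s)+\psi(s)^a\big)\le Ce^{-an}\psi(t),
\]
where we used $\psi(t)\ge1$. Thus $\alpha(n)\le Ce^{-cn}$ for the process $U$, and Theorem 4.2 completes the proof. \hfill$\Box$

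\head{References:}
\begin{description}
\item Bass, R. (1987) $L_p$ inequalities for functionals of Brownian motion, {\it S\'eminaire de Probabilit\'es XXI}, Lecture Notes in Mathematics No. 1247, Springer, 206-217.

\item Burkholder, D.L. (1973) Distribution function inequalities for martingales, {\it Ann. Probab.}, {\bf 1}, 19-42.

\item Burkholder, D.L. and Gundy, R.F. (1970) Extrapolation and interpolation of quasi-linear operators on martingales, {\it Acta Math.}, {\bf 124}, 249-304.

\item Carbery, A. and Wright, J. (2001) Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $R^n$, {\it Math. Res. Lett.}, {\bf 8}, 233-248.

\item Davis, B. (1976) On the $L^p$ norms of stochastic integrals and other martingales, {\it Duke Math. J.}, {\bf 43}, 697-704.

\item de la Pe\~na, V.H. and Gin\'e, E. (1999) {\it Decoupling: From Dependence to Independence}, Springer, New York.

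\item Graversen, S.E. and Peskir, G. (2000) Maximal inequalities for the Ornstein-Uhlenbeck process, {\it Proc. Amer. Math. Soc.}, {\bf 128}, 3035-3041.

\item Klass, M.J. (1988) A best possible improvement of Wald's equation, {\it Ann. Probab.}, {\bf 16}, 840-853.

\item Klass, M.J. (1990) Uniform lower bounds for randomly stopped Banach space-valued random sums, {\it Ann. Probab.}, {\bf 18}, 790-809.

\item Lata{\l}a, R. and Oleszkiewicz, K. (2005) Small ball probability estimates in terms of width, {\it Studia Math.}, {\bf 169}, 305-314.

\item Lenglart, E. (1977) Relation de domination entre deux processus, {\it Ann. Inst. H. Poincar\'e Sect. B}, {\bf 13}, 171-179.

\item McLeish, D.L. (1975) A maximal inequality and dependent strong laws, {\it Ann. Probab.}, {\bf 3}, 829-839.

\item Milesis, D. and Zheng, G. (2026) $L^p$ maximal inequalities for Gaussian subordination with applications to Breuer-Major-Donsker principles, arXiv:2610.09404.

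\item Novikov, A. and Valkeila, E. (1999) On some maximal inequalities for fractional Brownian motions, {\it Statist. Probab. Lett.}, {\bf 44}, 47-54.

\item Nualart, D. (2006) {\it The Malliavin Calculus and Related Topics}, Second Edition, Springer, Berlin.

\item Pipiras, V. and Taqqu, M.S. (2010) Regularization and integral representations of Hermite processes, {\it Statist. Probab. Lett.}, {\bf 80}, 2014-2023.

\item Prakasa Rao, B.L.S. (2014) Maximal inequalities for fractional Brownian motion: An overview, {\it Stoch. Anal. Appl.}, {\bf 32}, 450-479.

\item Prakasa Rao, B.L.S. (2026) Nonparametric estimation of linear multiplier for processes driven by a Hermite process, arXiv:2602.16223.

\item Yaskov, P. (2019) A maximal inequality for fractional Brownian motions, {\it J. Math. Anal. Appl.}, {\bf 472}, 11-21.
\end{description}
\end{document}
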